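# Regularized Posteriors in Linear Inverse Problems with Sequentially Chosen Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of an element $x$ of a Hilbert space from observations $\hat Y_i=K_ix+U_i$ with Gaussian noise, when each operator $K_i$ may depend on the earlier observations. The Fisher information of one observation is bounded above by an operator $G$, and the average information is bounded below by $cQ$, where $Q\le G$. No operators are assumed to commute.

We determine the minimax error under the least favorable design, for seminorm losses and symmetric convex classes that are totally bounded in the metric of $G$. Up to constants, it is the modulus of continuity of the *deterministic* inverse problem at a noise level $\delta_n$ fixed by an entropy equation. The lower bound requires that the class have $G$-radius at most one, that $c$ be below an absolute constant, and that $n\delta_n^2$ exceed $\log n$ by an absolute constant. On the unit ball of the Reproducing Kernel Hilbert Space of a Gaussian prior, this error is attained by the mean of the regularized posterior of Florens and Simoni, applied to standardized data. This needs either a tail condition on eigenvalues or a spectral cut-off.

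The exact posterior can fail. Suppose that $Q$ is injective, $c\le 1/2$, and $\Omega_0^{1/2}G\Omega_0^{1/2}$ has eigenvalues of order $j^{-2t}$, where $\Omega_0$ is the prior covariance. Then the exact posterior is consistent on the Reproducing Kernel Hilbert Space under all designs if and only if the modulus of continuity is $o(\delta^{1/(2t)})$. Otherwise a single design makes it inconsistent at every point of that space, while the regularized posterior remains consistent.

**JEL codes:** C11, C14, C90.
**Keywords:** Sequential Design, Tikhonov Regularization, Modulus of Continuity, Minimax Risk, Posterior Consistency.

## 1 Introduction

This paper is concerned with the system of functional equations

$$\hat Y_i=K_ix+U_i,\qquad i=1,\dots,n,\tag{1}$$

where $x$ is an unknown element of a Hilbert space, the $K_i$ are compact operators and the $U_i$ are Gaussian errors. Florens and Simoni [7, Section 6] study this model with nonrandom operators and a Gaussian prior. They argue that in infinite dimension the posterior inherits the ill-posedness of the equation, and they replace it by a Tikhonov *regularized posterior*. They obtain its consistency under a source condition inside the Reproducing Kernel Hilbert Space $\mathcal H$ of the prior. They also point out that the prior gives probability zero to $\mathcal H$, which they call *prior inconsistency*.

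Their analysis leaves three questions. Does the posterior need to be regularized? What are the best regularization parameter and the best possible speed of convergence? Does prior inconsistency do any harm? With nonrandom operators, in the setting of Section 2, the exact posterior is already consistent on $\mathcal H$ by the elementary bound (8) below. Its rates are known in many cases, see Knapik, van der Vaart and van Zanten (2011) [11] and Agapiou, Larsson and Stuart (2013) [2].

However, a common reason for the operator to change from one observation to the next is that it is chosen after looking at the data, as in sequential imaging, adaptive questionnaires or control. This leaves the formula for the posterior unchanged. We show that it changes the answer to all three questions.

Our first result gives the optimal error when only upper and lower bounds on the information are imposed. Under the restrictions of Theorem 1, this error is of order $\omega(\delta_n)$. Here $\omega$ is the modulus of continuity that governs recovery under *deterministic* noise, and $\delta_n$ solves an entropy equation. Thus feedback can make Gaussian noise as damaging as the worst perturbation of norm $\delta_n$, even for a statistician who knows the feedback rule. For nonrandom operators, Donoho (1994) [6] links statistical and deterministic recovery of linear functionals at the noise level $n^{-1/2}$. With feedback the link holds for every seminorm, at a noise level that is larger by a power of $n$ on Sobolev classes.

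Our second result is that, on the unit ball of $\mathcal H$, the regularized posterior mean attains this error for all losses at once, with $\alpha_n\asymp\delta_n^2$. It needs a mild eigenvalue condition, or else a cut-off (Theorem 2).

Our third result is a necessary and sufficient condition for consistency of the exact posterior, under polynomial eigenvalue decay (Theorem 3). When it fails, one design makes the posterior inconsistent at *every* point of $\mathcal H$, although it is consistent at almost every draw from the prior. The design exploits prior inconsistency. Its operators converge to a fixed injective operator, and the estimator of [7, Section 6] remains consistent under it.

The closest earlier work is on regression with adaptive regressors. Lai and Wei (1982) [12] give conditions for consistency of least squares in finite dimension, together with a counterexample in which information grows logarithmically. Sternby (1977) [17] proves consistency almost everywhere under a Gaussian prior. Khamaru, Deshpande, Lattimore, Mackey and Wainwright (2021) [9] prove a minimax lower bound of order $d\log n$ for the squared error normalized by the design matrix. Their parameter is unconstrained in $\mathbb R^d$ and $n\gtrsim d^3$; see also Lin, Ying, Ghosh, Khamaru and Zhang (2023) [15]. Lattimore (2023) [13] shows, in continuous time, that the confidence bounds of Abbasi-Yadkori, Pál and Szepesvári (2011) [1] cannot be improved in general, including for kernel regression.

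The device of feeding a running estimate back into the regressors comes from this literature, and actions that confound two hypotheses appear in McLennan (1984) [16]. What we add is a matching lower bound in discrete time for each given class, loss and pair of information bounds. Theorem 3 has no finite-dimensional counterpart, because there linear growth of information implies consistency.

Our upper bounds use known tools: the nets of Le Cam (1973) [14] and Birgé (1983) [3], and the method of mixtures [1, 5]. Whitehouse, Wu and Ramdas (2023) [19] let the ridge parameter grow with the sample size in kernel bandits. Vollmer (2013) [18] and Knapik and Salomond (2018) [10] pass from the direct problem to the inverse one through a modulus of continuity. Theorem 1 shows that, under feedback, this passage loses nothing.

Our negative results concern worst-case designs, which we construct. We make no claim about any particular rule used in practice.

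Section 2 sets out the model and some examples. Section 3 defines the two posteriors and bounds their error. Section 4 states the three theorems, which are proved in the Appendix.

## 2 The Model

Let $\mathcal X$ and $\mathcal Y$ be real separable Hilbert spaces of infinite dimension, and let $\mathcal F_i$ be the $\sigma$-field generated by $\hat Y_1,\dots,\hat Y_i$. For a bounded nonnegative self-adjoint operator $S$ we write $S[h]=\langle Sh,h\rangle$ and $\|h\|_S=S[h]^{1/2}$.

**Assumption 1** *The $U_i$ are i.i.d. centered Gaussian elements of $\mathcal Y$, with a known injective trace-class covariance $\Sigma$. Moreover $K_i=\Sigma^{1/2}B_i$, where $B_i:\mathcal X\to\mathcal Y$ is bounded and $B_ih$ is $\mathcal F_{i-1}$-measurable for every $h$.*

The sequence of rules that produces the $B_i$ is called a *design*. We identify $\mathcal Y$ with $\ell^2$ through an eigenbasis of $\Sigma$. Dividing each coordinate of (1) by its standard deviation gives the equivalent observations

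$$Z_i=B_ix+\xi_i,\tag{2}$$

where the coordinates of the $\xi_i$ are independent standard normal variables. For $b\in\ell^2$, the pairings $\langle b,\xi_i\rangle$ and $\langle b,Z_i\rangle$ are almost surely convergent series. The information in the sample is $T_n=\sum_{i\le n}B_i^*B_i$.

**Definition 1** *Fix bounded operators $0\le Q\le G$ on $\mathcal X$ and a constant $c\in(0,1]$. A design belongs to $\mathcal D_n$ if, whatever the data,*

$$B_i^*B_i\le G\quad(i\le n),\qquad T_n\ge cnQ.$$

*It belongs to $\mathcal D$ if it belongs to $\mathcal D_n$ for all $n$.*

Thus $G$ describes the best available instrument, and $Q$ the ill-posed operator whose information is guaranteed on average.

### 2.1 The Sequential Bayesian Experiment

Let $P^x$ be the law of the data under a given design. On $\mathcal F_n$ these laws are mutually equivalent, and $dP^x/dP^0=e^{\ell_n(x)}$ with

$$\ell_n(x)=\sum_{i\le n}\langle B_ix,Z_i\rangle-\tfrac12T_n[x].$$

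Put $M_n(h)=\sum_{i\le n}\langle B_ih,\xi_i\rangle$. Successive conditioning gives, for every nonrandom $h$ and under every $P^x$,

$$\mathbb E\exp\{M_n(h)-\tfrac12T_n[h]\}=1.\tag{3}$$

**Assumption 2** *The prior $\mu$ is a centered Gaussian measure on $\mathcal X$ with injective trace-class covariance $\Omega_0$.*

A prior mean $x_0$ can be removed by subtracting $K_ix_0$ from $\hat Y_i$. The space $\mathcal H$ consists of the elements $x=\Omega_0^{1/2}z$, with $\|x\|_{\mathcal H}=\|z\|$.

We write $\tilde S=\Omega_0^{1/2}S\Omega_0^{1/2}$. The operator $\tilde G$ is trace-class, with eigenvalues $g_1\ge g_2\ge\dots$. Let $E_J$ be the span of its first $J$ eigenvectors and $\pi_J$ the orthogonal projection on $E_J$. By convention $E_\infty=\mathcal X$ and $g_\infty=0$.

A sequence of random measures is *consistent at $x_*$* if the mass it gives to each ball centered at $x_*$ tends to one in $P^{x_*}$-probability. To measure the speed of convergence we fix a class and a loss.

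**Assumption 3** *The set $\Theta\subset\mathcal X$ is nonempty, convex, symmetric and totally bounded for $\|\cdot\|_G$. The loss $\rho:\mathcal X\to[0,\infty]$ is a Borel seminorm, possibly taking infinite values, that is bounded on $\Theta$.*

The modulus of continuity is

$$\omega(\delta)=\sup_{h\in\Theta_\delta}\rho(h),\qquad\Theta_\delta=\{h\in\Theta:\|h\|_Q\le\delta\}.\tag{4}$$

It is nondecreasing, and $\omega(u\delta)\le u\,\omega(\delta)$ for $u\ge1$. Within a factor two, it is the best worst-case error for recovering $x\in\Theta$ from $Q^{1/2}x$ perturbed by an arbitrary vector of norm at most $\delta$.

### 2.2 Examples

In these examples $\Theta$ is the unit ball of $\mathcal H$, and all operators are diagonal in a basis $(e_j)$. The eigenvalues of $\Omega_0$ are $j^{-2s}$, with $s>1/2$.

**Example 1: Mildly ill-posed equation.** The eigenvalues of $G$ and $Q$ are $j^{-2q}$ and $j^{-2p}$, with $0\le q\le p$, and $\rho$ is the norm of $\mathcal X$. Then $g_j=j^{-2(s+q)}$ and $\omega(\delta)\asymp\delta^{s/(s+p)}$.

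**Example 2: One Fourier coefficient.** The operators are the same and $\rho(h)=|\langle h,e_1\rangle|$. Then $\omega(\delta)=\delta$ for $\delta\le1$.

**Example 3: Severely ill-posed equation.** Here $G=I$, the eigenvalues of $Q$ are $e^{-j}$, and $\rho$ is the norm of $\mathcal X$. Then $g_j=j^{-2s}$ and $\omega(\delta)\asymp(\log(1/\delta))^{-s}$.

## 3 Solution of the Sequential Inverse Problem

In this section $\Theta$ is the unit ball of $\mathcal H$, and the true value is $x_*=\Omega_0^{1/2}z_*\in\mathcal H$.

### 3.1 Exact and Regularized Posterior Distributions

Since $B_i\Omega_0^{1/2}$ is Hilbert–Schmidt, the sums

$$b_n=\sum_{i\le n}\Omega_0^{1/2}B_i^*Z_i=\tilde T_nz_*+W_n,\qquad W_n=\sum_{i\le n}\Omega_0^{1/2}B_i^*\xi_i$$

are random elements of $\mathcal X$. For a design in $\mathcal D_n$ we have $\mathbb E\|W_n\|^2\le n\operatorname{tr}\tilde G$.

The scheme of [7, (14)–(15)] adds $\alpha I$ to the covariance of the noise. We apply it to the standardized sample $n^{-1/2}(Z_1,\dots,Z_n)$, whose noise covariance is $I/n$. With

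$$a=\alpha+1/n,$$

it gives the Gaussian measure $\mu_{n,\alpha}$ with mean and covariance

$$\hat x_{n,\alpha}=\Omega_0^{1/2}(naI+\tilde T_n)^{-1}b_n,\qquad V_{n,\alpha}=na\,\Omega_0^{1/2}(naI+\tilde T_n)^{-1}\Omega_0^{1/2}.\tag{5}$$

This amounts to raising the likelihood to the power $1/(na)$. The likelihood has the same form as for nonrandom operators, so $\mu_{n,0}$ is the exact posterior.

We also use a cut-off version $\hat x^J_{n,\alpha}=\Omega_0^{1/2}\hat z$, where $\hat z$ maximizes $2\langle b_n,z\rangle-(naI+\tilde T_n)[z]$ over $E_J$. For $J=\infty$ this is $\hat x_{n,\alpha}$.

Let $\tau(u)=\operatorname{tr}\{\Omega_0^{1/2}(I+u\tilde Q)^{-1}\Omega_0^{1/2}\}$. If $Q$ is injective, then $(I+u\tilde Q)^{-1}\to0$ strongly as $u\to\infty$, so $\tau(u)\to0$. For every design in $\mathcal D_n$,

$$\operatorname{tr}V_{n,\alpha}\le\tau(c/a).\tag{6}$$

If $\Omega_0^{1/2}z\in\Theta_\delta$ then $(I+\delta^{-2}\tilde Q)[z]\le2$. Hence, when $\rho$ is the norm of $\mathcal X$,

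$$\omega(\delta)^2\le2\tau(\delta^{-2}).\tag{7}$$

For a *nonrandom* design, $W_n$ is centered with covariance $\tilde T_n$, and (5) gives

$$\mathbb E\|\hat x_{n,0}-x_*\|^2\le(1+\|z_*\|^2)\,\tau(cn).\tag{8}$$

So without feedback, and with $Q$ injective, the exact posterior is consistent on $\mathcal H$.

### 3.2 A Bound on the Estimation Error

With feedback, $W_n$ and $\tilde T_n$ are dependent. Let $D=aI+\tilde Q$, let $\kappa_1\ge\kappa_2\ge\dots$ be the eigenvalues of $D^{-1/2}\tilde GD^{-1/2}$, and put

$$\gamma_J(a)=\sum_{j\le J}\log(1+\kappa_j).$$

Note that $\kappa_j\le g_j/a$. The following lemma is the usual method of mixtures [1, 5].

**Lemma 1** *For a design in $\mathcal D_n$, the variable $X=\sup_{z\in E_J}\{2\langle W_n,z\rangle-(nD+\tilde T_n)[z]\}$ satisfies $\mathbb EX\le\gamma_J(a)$.*

**Proof:** Let $J<\infty$. Take $h=\Omega_0^{1/2}z$ in (3), and integrate $z$ against the centered Gaussian law on $E_J$ with precision form $nD$. This gives $\mathbb E[e^{X/2}d^{-1/2}]=1$, where $d$ is the ratio of the determinants of the forms $nD+\tilde T_n$ and $nD$ on $E_J$. Since $\tilde T_n\le n\tilde G$, the min–max principle gives $\log d\le\gamma_J(a)$. Jensen's inequality concludes. The argument applies to any subspace of dimension $J$, so the case $J=\infty$ follows by monotone convergence. ∎

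Suppose that $g_{J+1}\le a$. Write $z'=\pi_Jz_*$, $z''=z_*-z'$ and $w=\hat z-z'$. The first-order condition for $\hat z$ gives

$$\Delta^2:=(naI+\tilde T_n)[w]=\underbrace{\langle W_n,w\rangle}_{I}+\underbrace{\langle\tilde T_nz'',w\rangle}_{II}-\underbrace{na\langle z',w\rangle}_{III}.$$

The lower bound on $T_n$ implies $nD[w]\le\Delta^2/c$. By the definition of $X$,

$$|I|\le X^{1/2}\|w\|_{nD+\tilde T_n}\le(2X/c)^{1/2}\Delta.$$

Since $\tilde T_n[z'']\le na\|z_*\|^2$, both $|II|$ and $|III|$ are at most $(na)^{1/2}\|z_*\|\Delta$. Therefore

$$D[w]\le\frac1{cn}\Big((2X/c)^{1/2}+2(na)^{1/2}\|z_*\|\Big)^2,\qquad D[z'']\le2a\|z_*\|^2.$$

Finally, $D[z]\le a$ implies $\Omega_0^{1/2}z\in\Theta_{\sqrt a}$, so $\rho(\Omega_0^{1/2}z)^2\le\omega(\sqrt a)^2D[z]/a$ for all $z$. Applying this to $\hat z-z_*=w-z''$ proves the next result.

**Proposition 1** *Let $\alpha\ge0$, and let $J\le\infty$ satisfy $g_{J+1}\le a$. For every design in $\mathcal D_n$ and every $x_*\in\mathcal H$,*

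$$\mathbb E\,\rho(\hat x^J_{n,\alpha}-x_*)^2\le C\,\omega(\sqrt a)^2\Big(\|x_*\|_{\mathcal H}^2+\frac{\gamma_J(a)}{na}\Big),\tag{9}$$

*where $C$ depends only on $c$.*

## 4 Asymptotic Analysis

### 4.1 The optimal speed of convergence

We return to a general class $\Theta$. The minimax error under the least favorable design is

$$R_n=\sup_{\mathcal D_n}\ \inf_{\hat x}\ \sup_{x\in\Theta}\ \mathbb E^x\rho(\hat x-x).$$

The estimator may depend on the design.

Call a set *$\varepsilon$-separated* if its points are at mutual $\|\cdot\|_G$-distances larger than $\varepsilon$. Let $N(\delta)$ be the largest cardinality of a $\delta/4$-separated subset of $\Theta_\delta$. The size of this set is measured by $Q$, and the separation by $G$. The function $N$ is finite, and it is nonincreasing because the sets $\Theta_\delta/\delta$ decrease as $\delta$ grows. We define

$$\delta_n=\inf\{\delta>0:\ n\delta^2\ge1+\log N(\delta)\}.\tag{10}$$

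Then $\delta_n\ge n^{-1/2}$ and $\delta_n\to0$. By monotonicity of $N$,

$$1+\log N(2\delta_n)\le4n\delta_n^2,\qquad1+\log N(\delta_n/2)\ge n\delta_n^2.\tag{11}$$

**Theorem 1** *Let Assumptions 1 and 3 hold.*

*(i) There is an estimator $\hat x$ such that $\mathbb E^x\rho(\hat x-x)\le C\omega(\delta_n)$ for all $x\in\Theta$ and all designs in $\mathcal D_n$. It is computed from the pairs $(K_i,\hat Y_i)$, and depends neither on the feedback rule nor on $\rho$. The constant $C$ depends only on $c$.*

*(ii) There are absolute constants $c_0,C_0>0$ with the following property. Suppose that $c\le c_0$, that $\|h\|_G\le1$ on $\Theta$, and that $n\delta_n^2\ge C_0+\log n$. Then there is a design in $\mathcal D_n$ under which every estimator satisfies*

$$\sup_{x\in\Theta}P^x\big(\rho(\hat x-x)\ge\omega(\delta_n)/64\big)\ge1/3.$$

*Under the conditions of (ii), therefore, $R_n\asymp\omega(\delta_n)$, with constants depending only on $c$.*

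We have not tried to optimize the constants. Some restriction on $c$ is necessary: if $c=1$ and $Q=G$, then $T_n=nG$ is nonrandom and linear functionals are estimable at the rate $\omega(n^{-1/2})$.

The condition on $\delta_n$ only excludes noise levels within a logarithmic factor of $n^{-1/2}$. In that range, the usual two-point bound $R_n\gtrsim\omega(n^{-1/2})$ already matches (i) within a factor of order $(C_0+\log n)^{1/2}$.

The lower bound rests on the following fact. If each operator annihilates the current posterior mean, then data generated from the prior look like pure noise, however long the experiment lasts.

**Lemma 2** *Let $\nu$ be a finitely supported prior, $P^\nu=\int P^x\,\nu(dx)$ and $\bar x_i=\mathbb E^\nu(x\mid\mathcal F_i)$. Suppose that $B_i^*B_i\le G$ and $B_i\bar x_{i-1}=0$ for $i\le n$. Then the Kullback–Leibler divergence on $\mathcal F_n$ satisfies*

$$KL(P^\nu\|P^0)\le\tfrac12\,\mathbb E^\nu\|x-\bar x_0\|_G^2.$$

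**Proof:** Given $\mathcal F_{i-1}$, the density of $Z_i$ under $P^\nu$ with respect to its law under $P^0$ is

$$p(Z_i)=\sum_x\nu(x\mid\mathcal F_{i-1})\exp\{\langle B_ix,Z_i\rangle-\tfrac12\|B_ix\|^2\}.$$

It depends only on the projection of $Z_i$ on a finite-dimensional space. Its logarithmic gradient there is $B_i\bar x_i=B_i(\bar x_i-\bar x_{i-1})$.

The inequality of Gross (1975) [8] states that $\int p\log p\le\frac12\int\|\nabla\log p\|^2p$ for densities with respect to a standard Gaussian measure. So the conditional divergence at step $i$ is at most $\frac12\mathbb E^\nu(\|\bar x_i-\bar x_{i-1}\|_G^2\mid\mathcal F_{i-1})$. The chain rule and the orthogonality of martingale increments give the result. ∎

The remaining difficulty is to make such a design satisfy $T_n\ge cnQ$. We show that if $\nu$ is uniform on a large separated set, the annihilated direction has to move enough for information to accumulate in every direction.

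### 4.2 The optimal regularization parameter

**Theorem 2** *Let Assumptions 1–3 hold, with $\Theta$ the unit ball of $\mathcal H$.*

*(i) Suppose that $Q$ is injective, $\alpha_n\to0$ and $\liminf n\alpha_n^2>0$. Then $\mu_{n,\alpha_n}$ is consistent at every $x_*\in\mathcal H$, under every design in $\mathcal D$.*

*(ii) Let $\alpha_n=4\delta_n^2-1/n$ and $J_n=\#\{j:g_j>4\delta_n^2\}$. For every design in $\mathcal D_n$ and every loss $\rho$,*

$$\sup_{x\in\Theta}\mathbb E^x\rho(\hat x^{J_n}_{n,\alpha_n}-x)\le C\omega(\delta_n),$$

*where $C$ depends only on $c$.*

*(iii) If $\sum_{j\ge l}g_j\le C_1\,l\,g_l$ for all $l$, the same bound holds for the regularized posterior mean $\hat x_{n,\alpha_n}$ without cut-off, with $C$ depending on $c$ and $C_1$.*

Parts (ii) and (iii) concern the mean. We do not claim that the spread of $\mu_{n,\alpha_n}$ has the optimal order. For polynomial eigenvalues, the choice of $\alpha_n$ does not involve $Q$.

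**Corollary 1** *In the setting of Theorem 2, let $g_j\asymp j^{-2t}$ with $t>1/2$, $g_1\le1$ and $c\le c_0$. Then, as $n\to\infty$,*

$$R_n\asymp\omega\big(n^{-t/(2t+1)}\big),$$

*and $\hat x_{n,\alpha_n}$ attains this rate with $\alpha_n=n^{-2t/(2t+1)}$.*

For the examples, with $c\le c_0$, we obtain the last column below. The middle column gives the classical rates, see Cavalier (2008) [4] and [6].

| | Nonrandom operators | Sequential operators |
|---|---|---|
| Example 1 | $n^{-\frac{s}{2s+2p+1}}$ | $n^{-\frac{s}{s+p}\cdot\frac{s+q}{2s+2q+1}}$ |
| Example 2 | $n^{-1/2}$ | $n^{-\frac{s+q}{2s+2q+1}}$ |
| Example 3 | $(\log n)^{-s}$ | $(\log n)^{-s}$ |

In Example 1, feedback costs a power of $n$ exactly when $q<p$. In Example 2 it does so even when $Q=G$.

### 4.3 A result of posterior inconsistency

**Theorem 3** *Let Assumptions 1 and 2 hold. Suppose that $Q$ is injective, $c\le1/2$ and $g_j\asymp j^{-2t}$ with $t>1/2$. Let $\omega$ be the modulus (4) of the unit ball of $\mathcal H$ for the norm of $\mathcal X$, and put*

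$$\varpi=\limsup_{\delta\to0}\ \delta^{-1/(2t)}\omega(\delta).$$

*(i) If $\varpi=0$, the exact posterior is consistent at every $x_*\in\mathcal H$, under every design in $\mathcal D$.*

*(ii) If $\varpi>0$, there are a design in $\mathcal D$, nonrandom times $n_r\to\infty$ and $\varepsilon>0$ such that, for every $x_*\in\mathcal H$,*

$$\mu_{n_r,0}\{x:\|x-x_*\|\le\varepsilon\}\to0\qquad P^{x_*}\text{-a.s.}$$

*If $\varpi=\infty$, this holds for every $\varepsilon>0$.*

*(iii) In the design of (ii), every $K_i$ is injective, and $K_i$ converges in Hilbert–Schmidt norm to a nonrandom injective operator. Under this design, the regularized posterior of [7, (31)–(32)] is consistent at every $x_*\in\mathcal H$ whenever $\alpha_n\to0$ and $n\alpha_n\to\infty$.*

In Example 1, the exact posterior is consistent on $\mathcal H$ under all designs if and only if

$$p<s(2s+2q-1).$$

For a prior of Brownian regularity and $G=I$, that is $s=1$ and $q=0$, the condition already fails for numerical differentiation ($p=1$). In Example 3 we have $\varpi=\infty$ for every $s$. There the exact posterior can leave every bounded set along a subsequence, although feedback does not change the optimal rate.

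Under every design in $\mathcal D$, the exact posterior is consistent at $\mu$-almost every point. Indeed, under the joint law, $\hat x_{n,0}$ is a martingale with $\mathbb E\|\hat x_{n,0}-x\|^2\le\tau(cn)\to0$; this is the argument of [17]. Theorem 3 shows that the exceptional set can contain all of $\mathcal H$.

The reason is prior inconsistency. The prior expects high-order coordinates of $z$ to be of size one, whereas those of $z_*$ tend to zero. So when these coordinates are measured, the posterior takes noise for signal, and its error points in a direction that can be read from the data. One further functional, coupling this direction with a poorly identified one, transfers the error to a place where it is large in the norm of $\mathcal X$.

## 5 Appendix

### 5.1 Proof of Theorem 1 (i)

Put $\delta=2\delta_n$, so that $1+\log N(\delta)\le n\delta^2$. Let $\mathcal N$ be a maximal $\delta$-separated subset of $\Theta$, and let $\hat x$ maximize $\ell_n$ over this finite set.

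We first show that, for all $x'\in\mathcal N$ and $k\ge1$,

$$\#\{x\in\mathcal N:\|x-x'\|_Q\le4^k\delta\}\le N(\delta)^k.\tag{12}$$

Call this set $\mathcal A$. Since $(\mathcal A-x')/2\subset\Theta_{4^k\delta/2}$, a $4^{k-1}\delta$-separated subset of $\mathcal A$ has at most $N(4^k\delta/2)\le N(\delta)$ points. For $k=1$, the set $\mathcal A$ is itself such a subset. For $k>1$, take a maximal one. Every point of $\mathcal A$ is within $G$-distance $4^{k-1}\delta$ of one of its points, hence within the same $Q$-distance. Now (12) follows by induction.

Let $x_*\in\Theta$ be the true value, and choose $x'\in\mathcal N$ with $\|x_*-x'\|_G\le\delta$. For $x\in\mathcal N$ and $h=x-x'$,

$$\ell_n(x)-\ell_n(x')=M_n(h)+\langle T_nh,x_*-x'\rangle-\tfrac12T_n[h]\le M_n(h)-\tfrac14T_n[h]+n\delta^2.$$

If $\hat x=x$, the left side is nonnegative, and so

$$M_n(h/4)-\tfrac12T_n[h/4]\ge\frac{cn\|h\|_Q^2}{32}-\frac{n\delta^2}4.$$

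By (3), Markov's inequality and (12),

$$P^{x_*}\big(4^{k-1}\delta<\|\hat x-x'\|_Q\le4^k\delta\big)\le\exp\Big\{n\delta^2\Big(k+\frac14-\frac{c\,16^{k-1}}{32}\Big)\Big\}.$$

Since $n\delta^2\ge1$, this is at most $e^{-2k}$ for all $k$ beyond a threshold depending only on $c$. Hence $\mathbb E\|\hat x-x_*\|_Q\le C\delta_n$. As $(\hat x-x_*)/2\in\Theta$,

$$\rho(\hat x-x_*)\le2\omega(\|\hat x-x_*\|_Q/2)\le\omega(\delta_n)\big(2+\|\hat x-x_*\|_Q/\delta_n\big).$$

Taking expectations completes the proof. ∎

### 5.2 Proof of Theorem 1 (ii)

Put $\delta=\delta_n/2$ and $\bar\omega=\omega(\delta)\ge\omega(\delta_n)/2$. We may assume $\bar\omega>0$. Let

$$k=\lfloor n/3\rfloor,\qquad\sigma=\delta/640,\qquad L=k\sigma^2/32,\qquad m=\lfloor e^L\rfloor.$$

Since $N(8)=1$, we have $\delta_n\le8$. So a large enough $C_0$ ensures $n\ge3$, hence $k\ge n/5$, and also $L\ge40$.

**Step 1: the alternatives.** Let $r=\sup_{\Theta_\delta}\|h\|_G$. Then $r\le1$, and $r>0$ by (11). There is $u$ such that

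$$2u\in\Theta_\delta,\qquad\rho(2u)\ge\bar\omega/4,\qquad\|2u\|_G\ge r/4.$$

Indeed, take $h_1,h_2\in\Theta_\delta$ with $\rho(h_1)\ge3\bar\omega/4$ and $\|h_2\|_G\ge3r/4$. If neither can serve as $2u$, then their midpoint can.

Define $\psi(h)=\langle Gh,u\rangle/\|u\|_G^2$ and $h^\perp=h-\psi(h)u$, so that

$$\|h\|_G^2=\psi(h)^2\|u\|_G^2+\|h^\perp\|_G^2.\tag{13}$$

For $y\in\Theta_\delta$ we have $|\psi(y)|\le8$, hence $y^\perp\in5\Theta_\delta$.

Take a $\delta/4$-separated subset of $\Theta_\delta$ with $N(\delta)$ points $y$. The numbers $\psi(y)\|u\|_G$ lie in $[-1,1]$. This interval is covered by $\lceil16/\delta\rceil\le33\sqrt n$ intervals of length $\delta/8$. By (11), one of them receives a number of points whose logarithm is at least

$$n\delta_n^2-1-\log33-\tfrac12\log n\ge\tfrac12n\delta_n^2\ge L.$$

Keep $m$ of these points, $y_1,\dots,y_m$. The $y_j^\perp$ are $\delta/8$-separated. Put $f_j=y_j^\perp/80$ and $x_j=u+f_j$. Then the $f_j$ are $\sigma$-separated and belong to $\frac1{16}\Theta_\delta$, and

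$$x_j\in\Theta_\delta,\qquad\rho(x_j)\ge\bar\omega/16,\qquad\|f_j\|_G\le\min(\|u\|_G,1/80).\tag{14}$$

Let $\nu$ be the law of $u+f$, where $f$ is uniform on $\{f_1,\dots,f_m\}$.

**Step 2: the design.** Fix an operator $A:\mathcal X\to\ell^2$ with $A^*A=G$. For $i\le2k$, define recursively

$$\hat f_{i-1}=\mathbb E^\nu(f\mid\mathcal F_{i-1}),\qquad B_ih=2^{-1/2}A\big(h^\perp-\psi(h)\hat f_{i-1}\big).$$

Each $\hat f_i$ is a convex combination of the $f_j$. By (13) and (14), $B_i^*B_i\le G$. Moreover $B_i(u+\hat f_{i-1})=0$. Lemma 2 and Pinsker's inequality give

$$|P^\nu(F)-P^0(F)|\le1/160\qquad\text{for all }F\in\mathcal F_{2k}.\tag{15}$$

Let $\bar f$ be the average of $\hat f_0,\dots,\hat f_{2k-1}$, and put

$$S=\sum_{i=0}^{2k-1}\|\hat f_i-\bar f\|_G^2,\qquad\mathcal E=\{S\ge L/8\}\in\mathcal F_{2k}.$$

For $i>2k$, take $B_i=0$ on $\mathcal E$ and $B_i=A$ on its complement.

We check that this design is in $\mathcal D_n$. Outside $\mathcal E$ we have $T_n\ge nG/3\ge nQ/3$. On $\mathcal E$,

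$$T_n[h]=k\|h^\perp-\psi(h)\bar f\|_G^2+\tfrac12\psi(h)^2S,\qquad\tfrac12S\ge\frac{k\delta^2}{512\cdot640^2}.$$

Now $h=(h^\perp-\psi(h)\bar f)+\psi(h)(u+\bar f)$, and $u+\bar f\in\Theta_\delta$ by convexity. Hence

$$\|h\|_Q^2\le2\|h^\perp-\psi(h)\bar f\|_G^2+2\psi(h)^2\delta^2.$$

So $T_n\ge c_0nQ$ in both cases, with $c_0=(5\cdot1024\cdot640^2)^{-1}$.

**Step 3: the event $\mathcal E$ is likely under $P^\nu$.** We show that $\hat f_i$ is close to $f$ after time $k$, but cannot have been close to it throughout the first $k$ steps.

Under $P^{x_j}$, the variables

$$Z_i+2^{-1/2}A\hat f_{i-1}=2^{-1/2}Af_j+\xi_i,\qquad i\le2k,$$

are i.i.d. Let $\check f_i$ be the maximum likelihood estimator in $\{f_1,\dots,f_m\}$ based on the first $i$ of them. For $l\ne j$, put $d=\|f_j-f_l\|_G\in(\sigma,1]$. The Gaussian tail bound gives $P^{x_j}(\check f_i=f_l)\le e^{-id^2/16}$, and

$$\sum_{i\ge k}d^2e^{-id^2/16}\le(16+d^2)e^{-kd^2/16}\le17e^{-2L}.$$

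Since the posterior mean minimizes the quadratic Bayes risk, under the joint law of $f$ and the data we get

$$\mathbb P(\check f_k\ne f)\le e^{-L},\qquad\mathbb E\sum_{i=k}^{2k-1}\|\hat f_i-f\|_G^2\le17e^{-L}.\tag{16}$$

Next, $T_k[x_j]=\frac12\sum_{i=0}^{k-1}\|\hat f_i-f_j\|_G^2$. Consider the disjoint events

$$A_j=\{\check f_k=f_j,\ T_k[x_j]\le L/2\}.$$

We have $2\ell_k(x_j)=\ell_k(2x_j)+T_k[x_j]$ and $\mathbb E^0e^{\ell_k(2x_j)}=1$. The Cauchy–Schwarz inequality therefore gives

$$P^{x_j}(A_j)=\mathbb E^0\big[e^{\ell_k(x_j)}1_{A_j}\big]\le e^{L/4}P^0(A_j)^{1/2}.$$

Since $\sum_jP^0(A_j)\le1$,

$$\frac1m\sum_jP^{x_j}(A_j)\le e^{L/4}m^{-1/2}\le\sqrt2\,e^{-L/4}.\tag{17}$$

By (16) and (17), with joint probability at least $1-20e^{-L/4}\ge0.99$ we have both

$$\sum_{i=0}^{k-1}\|\hat f_i-f\|_G^2\ge L\qquad\text{and}\qquad\sum_{i=k}^{2k-1}\|\hat f_i-f\|_G^2\le1.$$

In that case

$$S\ge\frac12\sum_{i=0}^{k-1}\|\hat f_i-\hat f_{i+k}\|_G^2\ge\frac L4-\frac12\ge\frac L8.$$

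Hence $P^\nu(\mathcal E)\ge0.99$.

**Step 4: conclusion.** On $\mathcal E$, the observations after time $2k$ are pure noise under every parameter. So (15) extends to $F\cap\mathcal E$ for every $F\in\mathcal F_n$. Given an estimator $\hat x$, take $F=\{\rho(\hat x)\ge\bar\omega/32\}$. Then

$$P^0(F)+P^\nu(F^c)\ge P^\nu(\mathcal E)-1/160\ge2/3.$$

On $F^c$, (14) gives $\rho(\hat x-x_j)\ge\bar\omega/32$ for every $j$. So at one of the points $0,x_1,\dots,x_m$, the error is at least $\bar\omega/32\ge\omega(\delta_n)/64$ with probability at least $1/3$. ∎

### 5.3 Proof of Theorem 2 and Corollary 1

(i) We have $\gamma_\infty(a)/(na)\le\operatorname{tr}\tilde G/(na^2)$, which is bounded. By (9) and (7), the mean converges to $x_*$ in quadratic mean. By (6), the trace of the covariance tends to zero. Chebyshev's inequality gives consistency.

(ii) Here $a=4\delta_n^2$. On $E_{J_n}$ we have $D[z]\le2\tilde G[z]$, so $\kappa_j\ge1/2$ for $j\le J_n$.

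The set $\{\Omega_0^{1/2}z:D[z]\le a\}$ lies in $\Theta_{\sqrt a}$. For the metric $\|\cdot\|_G$, it contains a Euclidean ellipsoid of dimension $J_n$ with semi-axes $(a\kappa_j)^{1/2}$. The balls of radius $\sqrt a/4$ around a maximal $\sqrt a/4$-separated subset cover this ellipsoid. Comparing volumes gives $N(\sqrt a)\ge\prod_{j\le J_n}4\kappa_j^{1/2}$.

For $j\le J_n$ we have $1+\kappa_j\le16\kappa_j$ and $4\kappa_j^{1/2}\ge e$. So (11) gives

$$\gamma_{J_n}(a)\le2\log N(\sqrt a)\le2na,\qquad J_n\le na.\tag{18}$$

The claim follows from (9) and $\omega(\sqrt a)\le2\omega(\delta_n)$.

(iii) Since $g_{J_n+1}\le a$ and $na\ge1$,

$$\gamma_\infty(a)-\gamma_{J_n}(a)\le a^{-1}\sum_{j>J_n}g_j\le C_1(J_n+1)\le2C_1na.$$

Apply (9) with $J=\infty$.

For Corollary 1, note that $J_n\asymp\delta_n^{-1/t}$ for large $n$. So (18) gives $\delta_n\gtrsim n^{-t/(2t+1)}$. Theorem 1 (ii) then applies for large $n$ and gives the lower bound. The upper bound follows from (9) with $a\asymp n^{-2t/(2t+1)}$, because for $a\le1$

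$$\gamma_\infty(a)\le\sum_j\log(1+g_j/a)\le Ca^{-1/(2t)}.\tag{19}$$

This completes the proof. ∎

### 5.4 Proof of Theorem 3

**Part (i).** By (9) and (19) with $a=1/n$,

$$\mathbb E\|\hat x_{n,0}-x_*\|^2\le C\omega(n^{-1/2})^2\big(\|x_*\|_{\mathcal H}^2+n^{1/(2t)}\big).$$

This tends to zero if $\varpi=0$, and (6) concludes.

**Part (ii).** The constants below may depend on $G$ and $\Omega_0$. They depend neither on $x_*$ nor on the stage of the construction.

**Step 1: poorly identified directions that the instrument can reach.** Put

$$\omega_J=\max\big\{\|\Omega_0^{1/2}w\|:\ w\in E_J,\ \|w\|^2+J^{2t}\tilde Q[w]\le1\big\}.$$

Then $\omega_J\le\omega(J^{-t})\to0$.

Let $\|z\|\le1$ and $\tilde Q[z]\le J^{-2t}$. As $\tilde G$ is injective, $z=\sum_{l\ge0}z_l$, where $z_0=\pi_Jz$ and $z_l=(\pi_{2^lJ}-\pi_{2^{l-1}J})z$. For $l\ge1$ we have $\tilde Q[z_l]\le\tilde G[z_l]\le C(2^lJ)^{-2t}$. Also $\tilde Q[z_0]\le2\tilde Q[z]+2\tilde G[z-z_0]\le CJ^{-2t}$. Hence

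$$\omega(J^{-t})\le C\sum_{l\ge0}\omega_{2^lJ}\le C'J^{-1/2}\sup_{J'\ge J}\sqrt{J'}\,\omega_{J'}.$$

Since $\omega$ is monotone, $\varpi\le C\varpi'$, where $\varpi'=\limsup_J\sqrt J\,\omega_J$. So $\varpi'>0$, and $\varpi'=\infty$ if $\varpi=\infty$.

Let $n_0=0$. We choose integers $J_r$ with $\sqrt{J_r}\,\omega_{J_r}\to\varpi'$, and put $m_r=\lceil2/g_{2J_r}\rceil$ and $n_r=3m_r$. We let $J_r$ increase so fast that

$$m_r\ge n_{r-1},\qquad(1+n_{r-1})\big(J_r^{-1}+\tau(m_r)+\omega_{J_r}^2\big)\le2^{-r}.\tag{20}$$

**Step 2: the design.** The odd coordinates of $B_ix$ always carry $2^{-1/2}Q^{1/2}x$, through a fixed isometry. We call them the base channel.

The even coordinates form a supplementary channel, which we describe as a linear map of $z$, where $x=\Omega_0^{1/2}z$. Its squared norm will be at most $\frac12\tilde G[z]=\frac12\|x\|_G^2$, so it extends continuously to all $x\in\mathcal X$. Then $Q/2\le B_i^*B_i\le G$, and the design is in $\mathcal D$.

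Stage $r$ consists of the times $n_{r-1}<i\le n_r$. During this stage, the supplementary channel uses only coordinates of index larger than $r$. We write $J=J_r$ and $m=m_r\asymp J^{2t}$. Let $\pi=\pi_{2J}-\pi_J$, so that $\pi\le\frac m2\tilde G$.

For $n_{r-1}<i\le m$, the supplementary channel is zero. For $m<i\le2m$, it carries the $J$ coordinates of $m^{-1/2}\pi z$. Summing these observations and dividing by $\sqrt m$, the experimenter obtains

$$\zeta=\pi z_*+\epsilon,$$

where $\epsilon$ is standard Gaussian in the range of $\pi$. Put $u=\zeta/\|\zeta\|$, or $u=0$ on the null event $\zeta=0$. Define

$$\Lambda=I+\tilde T_{n_{r-1}}+\tfrac12(n_r-n_{r-1})\tilde Q+\pi.$$

This operator is $\mathcal F_{n_{r-1}}$-measurable, and $I+m\tilde Q\le\Lambda\le I+3m\tilde G$. Let $w\in E_J$ attain $\omega_J$. By (20),

$$\Lambda[w]\le1+n_{r-1}\|G\|\omega_J^2+\tfrac32mJ^{-2t}\le C,\qquad\Lambda[u]\le1+3mg_J\le C.\tag{21}$$

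For every $z$, both $\langle u,z\rangle^2$ and $\langle w,z\rangle^2$ are at most $\|\pi_{2J}z\|^2\le m\tilde G[z]$. By the Cauchy–Schwarz inequality, $\langle(\Lambda-I)w,z\rangle^2\le3m\Lambda[w]\tilde G[z]$. So there is a constant $\theta>0$ such that, for either sign,

$$v=\theta(u\pm\Lambda w)\quad\text{satisfies}\quad\langle v,z\rangle^2\le\tfrac m2\tilde G[z]\quad\text{for all }z.$$

By the parallelogram law, the sign can be chosen so that the first of the following inequalities holds. The second follows from (21).

$$\|\Omega_0^{1/2}\Lambda^{-1}v\|\ge\theta\omega_J,\qquad\Lambda^{-1}[v]\le C.\tag{22}$$

For $2m<i\le3m$, the supplementary channel carries the single number $m^{-1/2}\langle v,z\rangle$. This completes the definition of the design, which does not involve $x_*$.

**Step 3: the posterior at time $n_r$.** We have

$$I+\tilde T_{n_r}=\Lambda+v\otimes v,\qquad W_{n_r}=W_{n_{r-1}}+\eta+\epsilon+\epsilon'v.$$

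Here $\eta$ comes from the base channel and is centered Gaussian with covariance $\frac12(n_r-n_{r-1})\tilde Q$, while $\epsilon'$ is standard normal. The variables $\eta,\epsilon,\epsilon'$ are independent of each other and of $\mathcal F_{n_{r-1}}$. In particular, $\eta$ is independent of $(\Lambda,v)$.

Put $y=W_{n_{r-1}}-z_*$ and $e=\Lambda^{-1}(y+\eta+\epsilon)$. By (5) and the Sherman–Morrison formula,

$$\hat x_{n_r,0}-x_*=\underbrace{\Omega_0^{1/2}e}_{I}-\underbrace{\frac{\langle v,e\rangle-\epsilon'}{1+\Lambda^{-1}[v]}\,\Omega_0^{1/2}\Lambda^{-1}v}_{II}.\tag{23}$$

Consider term $I$. Given $\mathcal F_{n_{r-1}}$, the vector $\eta+\epsilon$ is centered with covariance at most $\Lambda$. Hence

$$\mathbb E\|I\|^2\le\tau(m)\big(1+\mathbb E\|y\|^2\big),\qquad\mathbb E\|y\|^2\le n_{r-1}\operatorname{tr}\tilde G+\|z_*\|^2.$$

By (20), $\mathbb E\|I\|^2$ is summable in $r$. So $I\to0$ almost surely.

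Consider term $II$. Since $w\in E_J$, we have $\langle w,\epsilon\rangle=0$. Also $\epsilon=\|\zeta\|u-\pi z_*$. Therefore

$$\langle v,e\rangle=\theta\|\zeta\|\Lambda^{-1}[u]-\theta\langle u,\Lambda^{-1}\pi z_*\rangle+\langle v,\Lambda^{-1}y\rangle+\langle v,\Lambda^{-1}\eta\rangle.$$

The second term is bounded by $\theta\|z_*\|$. By (22), the third is bounded by $C\|y\|$, and the fourth has second moment at most $C$. By (20) and the Borel–Cantelli lemma, these three terms and $\epsilon'$ are $o(\sqrt J)$ almost surely. For the same reason $\|\zeta\|/\sqrt J\to1$ almost surely. In the first term, $\Lambda^{-1}[u]\ge1/\Lambda[u]\ge1/C$ by (21).

Together with (22) and (23), this gives a constant $c_1>0$ such that, for every $x_*\in\mathcal H$,

$$\liminf_r\|\hat x_{n_r,0}-x_*\|\ge c_1\varpi'\qquad P^{x_*}\text{-a.s.}$$

By (6), the posterior concentrates around its mean. So (ii) holds for every $\varepsilon<c_1\varpi'$.

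**Part (iii).** Each $K_i$ is injective because $B_i^*B_i\ge Q/2$. Let $K$ be the operator obtained from the base channel alone, which is nonrandom and injective. Let $\lambda_l$ be the eigenvalues of $\Sigma$. During stage $r$,

$$\|K_i-K\|_{HS}^2\le\|G\|\sum_{l>r}\lambda_l\to0.$$

Hence $H_n=n^{-1}\sum_{i\le n}K_i^*K_i$ converges in norm to $K^*K$. Put

$$\Gamma=H_n\Omega_0^{1/2},\qquad R=\alpha_nI+n^{-2}\sum_{i\le n}K_i^*\Sigma K_i,\qquad\Phi_n=(I+\Gamma^*R^{-1}\Gamma)^{-1}.$$

The Gaussian measure of [7, (31)–(32)] has covariance $\Omega_0^{1/2}\Phi_n\Omega_0^{1/2}$ and mean

$$\Omega_0^{1/2}\Gamma^*(R+\Gamma\Gamma^*)^{-1}\frac1n\sum_{i\le n}K_i^*\hat Y_i=x_*-\Omega_0^{1/2}\Phi_nz_*+\Omega_0^{1/2}\Gamma^*(R+\Gamma\Gamma^*)^{-1}\bar U,$$

where $\bar U=n^{-1}\sum_{i\le n}K_i^*U_i$. This is an average of martingale differences, so $\mathbb E\|\bar U\|^2=O(1/n)$. The last term has squared norm at most $\|\Omega_0\|\|\bar U\|^2/\alpha_n$, which tends to zero in probability.

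It remains to show that $\Phi_n\to0$ strongly, for then the bias and the trace of the covariance both vanish. Fix $z$ and let $h_n=\Phi_nz$. Then

$$\|h_n\|^2+\|\Gamma h_n\|^2/\|R\|\le\langle z,h_n\rangle\le\|z\|^2.$$

Since $\|R\|\to0$, we get $K^*K\Omega_0^{1/2}h_n\to0$. This operator is injective and $(h_n)$ is bounded, so $h_n\to0$ weakly. Finally $\|h_n\|^2\le\langle z,h_n\rangle\to0$. ∎
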